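# On Multi-Armed Bandits with Rationally Impatient Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Bernoulli Multi-Armed Bandit (MAB) in which each arm decides for itself when to leave. Arm $k$ earns $1$ per pull and pays $1/m_k$ per round of participation, where the integer $m_k\ge2$ is its patience. The arms are risk neutral, share a finitely supported prior, and observe only a private signal, their own pulls and the algorithm's announcements. We determine the minimax Bayesian regret in equilibrium for every patience vector, up to factors polylogarithmic in the horizon $T$. If the arms are independent and each knows its own mean to within $\eta$, it is

$$\min\big\{T,\ \sqrt{\Gamma T},\ \sqrt{hT}+\eta T\big\}.$$

Here $h$ is the $h$-index of the patience vector, and $\Gamma=\sum_k(1+k/m_k)$ for $m_1\le\dots\le m_K$. Over arbitrary priors and signals it is $\min\{T,\sqrt{\Gamma T}\}$. One algorithm attains these rates in every sequential equilibrium, without payments and without knowing the prior. It needs only the order of the patience values, and the $h$-index bound does not even need that. In particular, when independent arms know their own means, bounded patience makes the regret independent of the number of arms.

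## 1. Introduction

In a Multi-Armed Bandit (MAB) problem, an algorithm repeatedly chooses among $K$ arms of unknown quality. If the arms are always available, the minimax regret over $T\ge K$ rounds is of order $\sqrt{KT}$. On many platforms, however, an arm is a person or a firm, and being available costs it something.

**Example 1 (Freelancing).** A translator who stays on call for an agency gives up other work. She accepts a quiet month if she expects to become the agency's first choice, and otherwise she resigns.

**Example 2 (Supplier Trials).** A retailer tests several suppliers, each of which must hold stock during the trial. A supplier knows its own defect rate better than the retailer does, and withdraws when it no longer expects to win the account.

Shao & Fang (2024) introduced impatient arms to capture such participation decisions. They describe an arm by a fixed rule: arm $k$ leaves after $m_k$ consecutive rounds without a pull. Under this rule, impatience is purely an obstacle. They prove that linear regret is unavoidable if the load factor $l=\sum_k1/m_k$ exceeds $1$ (their Corollary 3.4), and also if the algorithm does not know the patience values (their Proposition H.1).

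The arms in our examples look ahead. They may absorb a loss now for a gain later, and their decision to stay says something about their quality. We therefore keep $m_k$ as the pull interval at which arm $k$ breaks even, and let each arm choose when to leave. The arms then play a war of attrition whose rules are set by the algorithm. Two questions arise: *1) Does overload still prevent learning when the arms are rational? 2) Can an algorithm benefit from their impatience?*

### 1.1. Our Contributions

The following results concern the game of Section 2. The upper bounds hold in every sequential equilibrium, and the lower bounds in every Nash equilibrium.

- **Overload does not prevent learning.** We propose Champion-based Successive Elimination (C-SE). For any finitely supported prior on means and signals, and with no knowledge of patience, its regret is $\tilde O(\sqrt{(1+l)KT})$. If the arms are numbered by increasing patience, the bound becomes $\tilde O(\sqrt{\Gamma T})$.

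- **Impatience helps when arms are informed.** If the arms are independent and know their own means, the same algorithm has regret $\tilde O(\sqrt{hT})$. Here $h$ is the largest integer such that $h$ arms have patience at least $h$. For arms of patience at most $m$, this is $\tilde O(\sqrt{mT})$ however large $K$ is.

- **The rates are optimal.** We prove lower bounds that match up to polylogarithmic factors in $T$, for every patience vector and every accuracy $\eta$ with which independent arms know their means. They also apply to algorithms that know the prior and exchange messages with the arms.

### 1.2. Related Work

The closest work is Shao & Fang (2024), from which we take the notions of patience and load and the benchmark for regret. Mladenov et al. (2020) and Ben-Porat & Torkan (2023) study providers who leave when an exposure quota is missed. Departures in these papers follow a prescribed rule. Our theorems concern a different departure behavior and do not contradict their lower bounds.

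In work on strategic arms, the arms withhold or alter rewards (Braverman et al., 2019; Feng et al., 2020; Esmaeili et al., 2025), or make a one-time choice of participation and quality (Ghosh & Hummel, 2013). Our arms cannot affect rewards, but they may leave in any round. Like Esmaeili et al. (2025), we assume that an arm does not see the pulls of other arms.

Several ideas come from elsewhere. Dissipation of a prize through waiting is the theme of the war of attrition (Fudenberg & Tirole, 1986; Bulow & Klemperer, 1999). Tetenov (2016) and Bates et al. (2022) use the cost of a statistical trial to screen privately informed agents. C-SE builds on Successive Elimination (Even-Dar et al., 2006), and an incumbent that faces challengers is familiar from streaming bandits (Assadi & Wang, 2020). Bounding all equilibria through a single deviation is the usual price-of-anarchy method (Syrgkanis & Tardos, 2013). We are not aware of earlier minimax regret bounds for arms that choose their exit times under waiting costs.

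## 2. Preliminaries

There are $K\ge2$ arms and $T\ge3$ rounds. Arm $k$ has integer patience $m_k\ge2$ and waiting cost $c_k=1/m_k$. We write $\boldsymbol m=(m_1,\dots,m_K)$ and $L=1+\ln T$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $L$.

An *environment* is a finitely supported distribution of means $\boldsymbol\mu\in[0,1]^K$ and signals $y_1,\dots,y_K$. These are drawn once, and arm $k$ observes $y_k$. Given $\boldsymbol\mu$, the rewards of arm $k$ are independent Bernoulli$(\mu_k)$ variables. All arms are initially present. Round $t$ has three steps.

1. The present arms simultaneously decide whether to stay or to leave forever.
2. The algorithm sees who stayed, and either pulls one such arm $a_t$ or idles. The algorithm and the pulled arm see the reward.
3. The algorithm may make a public announcement.

An arm knows the round number and remembers its own history, but observes nothing else. If arm $k$ is pulled $N_k$ times and stays for $\sigma_k$ rounds, its payoff is

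$$U_k=N_k-c_k\sigma_k .$$

Leaving in round $1$ gives payoff $0$. The algorithm commits to its rule in advance. This rule, the environment and $\boldsymbol m$ are common knowledge among the arms, and each arm maximizes its expected payoff.

The regret is

$$R_T=\mathbb E\Big[T\max_{k\in[K]}\mu_k-\sum_{t=1}^T\mu_{a_t}\Big],$$

where an idle round has mean $0$. The expectation includes the draw of $\boldsymbol\mu$. The benchmark is the best of all $K$ arms, even if that arm leaves at once.

A *sequential equilibrium* is a strategy profile together with beliefs, subject to two conditions. First, each arm acts optimally at each of its information sets, given its beliefs. Second, the beliefs are limits of Bayes posteriors along completely mixed profiles that converge to the given profile. Every finite game with perfect recall has a sequential equilibrium, and each is a Nash equilibrium (Kreps & Wilson, 1982). The game induced by our algorithm is finite.

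**Definition 2.1.** For $\eta\in[0,1/2]$, an environment is *$\eta$-informed* if the pairs $(\mu_k,y_k)$ are independent across arms, and each $y_k$ determines an estimate $x_k$ with $|x_k-\mu_k|\le\eta$ almost surely.

Every environment with independent pairs is $\frac12$-informed. A fixed vector $\boldsymbol\mu$ that is known to the arms is a $0$-informed environment.

**Definition 2.2.** The *$h$-index* (after Hirsch, 2005) and the *congestion* of $\boldsymbol m$ are

$$h=\max\big\{i:\ |\{k:m_k\ge i\}|\ge i\big\},\qquad \Gamma=\sum_{k=1}^K\Big(1+\frac{k}{m_k}\Big).$$

We have $2\le h\le\min\{K,\max_km_k\}$, and at most $h$ arms have $m_k>h$. The congestion depends on the numbering of the arms. It is smallest when $m_1\le\dots\le m_K$, and every numbering satisfies $K\le\Gamma\le(1+l)K$.

## 3. Hardness of the Problem

In this section the algorithm may randomize, know the environment and $\boldsymbol m$, and exchange arbitrary messages with the arms. The proofs are in Appendix A.

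### 3.1. Arms That Know Their Means

An algorithm could simply ask informed arms for their means. But a slightly worse arm can imitate the best one and collect many pulls before it is detected. Waiting costs cannot deter the $h$ most patient arms from doing so.

**Theorem 3.1.** *For every $\boldsymbol m$ and $T$, there is a $0$-informed environment in which every algorithm and every Nash equilibrium satisfy*

$$R_T\ge\frac1{8000}\min\{T,\sqrt{hT}\}.$$

### 3.2. Arms That Do Not Know Their Means

While one arm is tested, all the others pay to wait. Together they will not pay more than the $T$ pulls on offer, which limits the total amount of exploration.

**Theorem 3.2.** *Let $m_1\le\dots\le m_K$. For every $T$ and $\eta\in[0,1/2]$, there is an $\eta$-informed environment in which every algorithm and every Nash equilibrium satisfy*

$$R_T\ge\frac1{4000}\min\big\{\eta T,\sqrt{\Gamma T/L}\big\}.$$

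## 4. Our Algorithm

### 4.1. C-SE Algorithm

C-SE keeps a set of *active* arms. One is the *champion*, and the others are *candidates*. Three features shape the arms' incentives.

- The champion gets at least two of every three rounds, so it always wants to stay.
- Candidates are tested on a timetable fixed at the start of each phase. The slots of departed arms go to the champion, so no candidate can detect a departure before the phase ends.
- Arms with small indices are tested more often, so they wait less for a chance to become champion.

Put $e_j=3(2^j-1)$, and let $J$ be the largest integer with $e_J\le T$. For $j\le J$, phase $j$ consists of rounds $e_{j-1}+1,\dots,e_j$. It has length $\ell_j=3\cdot2^{j-1}$ and is split into $2^{j-1}$ consecutive triples. The remaining rounds, fewer than $\ell_{J+1}$, form phase $J+1$.

**Algorithm 1: C-SE**

**Input:** horizon $T$, arms numbered $1,\dots,K$.

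1. Set $S_1=[K]$ and make arm $1$ the champion.
2. For $j=1,\dots,J$:
   - List $S_j$ with the champion first and the candidates in increasing order. For the arm $k$ in position $r$, set
   $$n_{j,k}=\Big\lfloor\frac{2^{j-1}}{rL}\Big\rfloor,\qquad w_{j,k}=L\sqrt{\frac{8r}{2^j}}.$$
   - In list order, reserve for each $k\in S_j$ the first round of $n_{j,k}$ triples. Pull $k$ in these rounds if it is present. These are its *test pulls*.
   - Pull the champion in all other rounds, including those reserved for absent arms.
   - Let $P_j$ be the set of arms of $S_j$ that stayed through round $e_j$. For $k\in P_j$, let $\hat\mu_{j,k}$ be its average test reward in this phase, or $0$ if $n_{j,k}=0$.
   - Let $b\in P_j$ maximize $\hat\mu_{j,b}-w_{j,b}$, and set
   $$S_{j+1}=\{k\in P_j:\ \hat\mu_{j,k}+w_{j,k}\ge\hat\mu_{j,b}-w_{j,b}\}.$$
   - If the champion is not in $S_{j+1}$, make $b$ the champion.
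   - Announce $P_j$ and $(\hat\mu_{j,k})_{k\in P_j}$.
3. Pull the champion throughout phase $J+1$.

Ties are broken by index. The algorithm idles when it should pull an absent champion. If $P_j$ is empty, all later active sets are empty and it idles forever. The reservations fit into the phase, because $n_{j,k}=0$ for $r>T$ and $\sum_{r\le T}1/r\le L$.

### 4.2. Regret Guarantees

**Theorem 4.1.** *Run C-SE with any numbering of the arms, and let $\Gamma$ be the congestion of that numbering. In every environment and every sequential equilibrium,*

$$R_T=O\big(L^2\sqrt{\Gamma T}\big)=O\big(L^2\sqrt{(1+l)KT}\big).$$

**Theorem 4.2.** *Run C-SE with any numbering of the arms. In every $\eta$-informed environment and every sequential equilibrium,*

$$R_T=O\big(L^3\sqrt{hT}+L\eta T\big).$$

*Proof Sketch of Theorem 4.2.* Take $\eta=0$ and ignore logarithms. The arms that stay through phase $j$ will not jointly pay more than $T$, so only about $hT/2^j$ of them stay. The confidence widths therefore shrink like $\sqrt{hT}/2^j$, and a gap $\Delta$ is resolved in about $\sqrt{hT}/\Delta$ rounds.

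It remains to show that the right arms stay. Consider the best type of arm that leaves with non-negligible probability in a given phase. It could instead wait about $\sqrt{hT}/\Delta$ rounds. It would then win a constant fraction of the horizon whenever all remaining rivals are more than $\Delta$ below it. Since it prefers to leave, this event has probability at most about $\sqrt{h/T}/\Delta$. Integrating over $\Delta$ bounds the loss from departures.

This argument needs the bound on the number of rivals to remain valid after the deviation, at histories that may have probability zero in equilibrium. Lemma B.5 provides it. The complete proofs are in Appendix B. □

**Corollary 4.3.** *Let $m_1\le\dots\le m_K$ and $\eta\in[0,1/2]$, and put*

$$\Phi=\min\big\{T,\sqrt{\Gamma T},\sqrt{hT}+\eta T\big\}.$$

*C-SE has regret $O(L^3\Phi)$ in every sequential equilibrium of every $\eta$-informed environment. In some $\eta$-informed environment, every algorithm has regret $\Omega(\Phi/\sqrt L)$ in every Nash equilibrium. For the class of all environments, both statements hold with $\Phi=\min\{T,\sqrt{\Gamma T}\}$.*

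*Proof.* The upper bounds are Theorems 4.1 and 4.2 together with $R_T\le T$. For the lower bound, use Theorem 3.1 if $\sqrt{hT}\ge\eta T$ and Theorem 3.2 otherwise. For the class of all environments, use Theorem 3.2 with $\eta=1/2$. □

For example, take $K$ arms of equal patience $m<K$, so that $l>1$. Under the fixed departure rule, the regret is linear in $T$. With rational arms, up to polylogarithmic factors and the cap $T$, it is $\sqrt{mT}$ over $0$-informed environments and $K\sqrt{T/m}$ over all environments. Thus the classical rate $\sqrt{KT}$ is divided by $\sqrt l$ in the first case and multiplied by $\sqrt l$ in the second.

## A. Proofs for the Hardness Results

Both proofs use the same change of measure. Consider two experiments in which all participants follow the same rules, and which differ only in whether the rewards of arm $k$ have mean $\frac12$ or $\frac12+\Delta$. The variable $\min\{N_k,n\}$ depends on these rewards only through the first $n$ of them. Since $\mathrm{kl}(\frac12+\Delta\,\|\,\frac12)\le4\Delta^2$, Pinsker's inequality shows that its two laws satisfy

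$$\mathrm{TV}\le\Delta\sqrt{2n}.\tag{1}$$

*Proof of Theorem 3.1.* Choose a set $I$ of $h$ arms with $m_k\ge h$, and put

$$p=\frac1{20h},\qquad n=\min\{T,\lceil3T/h\rceil\},\qquad\Delta=\frac1{20\sqrt n}.$$

Independently, each arm of $I$ is *high* (mean $\frac12+\Delta$) with probability $p$, and *low* (mean $\frac12$) otherwise. All other arms have mean $\frac12$. Let $y_k=\mu_k$.

Fix an algorithm and a Nash equilibrium. For $k\in I$, write $\alpha_k=\mathbb E[N_k\mid k\text{ low}]$ and $\beta_k=\mathbb E[N_k\mid k\text{ high}]$. Since $\sigma_k\ge N_k$, the low type has expected payoff at most $(1-c_k)\alpha_k$.

The low type can behave as if its signal were high. The types of the other arms have the same law in both cases. By (1) and $\min\{N_k,n\}\ge nN_k/T$, it then gets at least $n(\beta_k/T-0.08)$ pulls in expectation, at a cost of at most $c_kT$. This deviation is unprofitable, so

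$$n\Big(\frac{\beta_k}T-0.08\Big)\le c_kT+(1-c_k)\alpha_k\le\frac Th+\Big(1-\frac1h\Big)\alpha_k .$$

The last step uses $c_k\le1/h$ and $\alpha_k\le T$.

We have $(1-p)\sum_{k\in I}\alpha_k\le T$ and $(2h-1)/h^2\le\min\{3/4,2/h\}$. The average of the right-hand side over $I$ is therefore at most

$$\frac{(2h-1)T}{h^2(1-p)}\le\frac34\cdot\frac{40}{39}\,n<0.77\,n.$$

Hence the average of $\beta_k$ is at most $0.85\,T$.

Given that $k$ is high, another arm is high with probability at most $0.05$. When only $k$ is high, each round without a pull of $k$ costs at least $\Delta$. Thus

$$R_T\ge\sum_{k\in I}p\Delta\,(T-\beta_k-0.05\,T)\ge\frac{\Delta T}{200}.$$

The claim follows from $n\le4\max\{1,T/h\}$. □

*Proof of Theorem 3.2.* Fix $q\in\{2,\dots,K\}$, and put

$$\gamma_q=q\Big(1+\frac q{m_q}\Big),\quad n=\Big\lceil\min\Big\{\frac{3T}{2q},\frac{18m_qT}{q^2}\Big\}\Big\rceil,\quad\Delta=\min\Big\{\eta,\frac1{10\sqrt n}\Big\}.$$

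Independently, each arm $k\le q$ is high (mean $\frac12+\Delta$) with probability $1/q$. All other means are $\frac12$. The signals are constant and $x_k=\frac12$, so the environment is $\eta$-informed.

Let $\Pr_0$ denote conditioning on no arm being high, an event of probability at least $1/4$. Let $\Pr_k$ denote conditioning on only $k$ being high, an event of probability at least $1/(eq)$.

In a Nash equilibrium every arm has nonnegative expected payoff. Hence $\mathbb E\sum_{k\le q}\sigma_k\le m_qT$, and so $\mathbb E_0\sum_{k\le q}\sigma_k\le4m_qT$.

Let $r$ count the arms $k\le q$ with $N_k\ge n$. Clearly $r\le T/n$. The $i$-th of these arms to reach $n$ pulls stays for at least $in$ rounds, so $\sum_{k\le q}\sigma_k\ge nr^2/2$. Consequently

$$\mathbb E_0r\le\min\Big\{\frac Tn,\sqrt{\frac{8m_qT}n}\Big\}\le\frac{2q}3 .$$

By (1), the average over $k\le q$ of $\Pr_k(N_k<n)$ is at least $\frac13-\frac{\sqrt2}{10}>\frac16$. If $N_k<n$, then $N_k\le3T/4$. It follows that $R_T\ge\Delta T/(24e)$. Since $n\le1+36T/\gamma_q\le37\max\{1,T/\gamma_q\}$, we obtain

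$$R_T\ge\frac1{4000}\min\{\eta T,\sqrt{\gamma_qT}\}.$$

It remains to choose $q$. If $K>T$, take $q=K$, and the minimum equals $\eta T$. Otherwise take $q$ maximizing $\gamma_q$, noting that $\gamma_1<\gamma_2$. Then $\Gamma=\sum_k\gamma_k/k\le L\gamma_q$. □

## B. Proofs for the C-SE Algorithm

Fix an environment and a sequential equilibrium $\pi$. Write $s_j=|S_j|$ and $w_j=L\sqrt{8s_j/2^j}$. An active arm $k$ has position at most $\min\{2k,s_j\}$, so $w_{j,k}\le w_j$.

Let $H_j$ be the list of announcements made before phase $j$. It determines $S_j$, the champion and the timetable of phase $j$.

Let $\omega_k$ consist of $\mu_k$, $y_k$, the private coins of arm $k$, and its reward sequences. There is one sequence for its test pulls in each phase, and one for all its other pulls. Under any strategy profile, the play is a function of $(\omega_1,\dots,\omega_K)$. We compare different profiles on this common probability space.

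### B.1. Regret Decomposition

Call phase $j\le J$ *accurate* if, for every $k\in S_j$, the average of the first $n_{j,k}$ entries of its phase-$j$ test sequence is within $w_{j,k}$ of $\mu_k$. An empty average is $0$.

If $n_{j,k}=0$, then $w_{j,k}>1$ and the condition holds. Otherwise $2n_{j,k}w_{j,k}^2\ge4L$, and by Hoeffding's inequality the condition fails with probability at most $2T^{-4}$. At most $2^{j-1}$ arms have $n_{j,k}\ge1$. Let $G_j$ be the event that phases $j,\dots,J$ are accurate, and let $G=G_1$. Under any profile,

$$\Pr(G_j^c\mid\text{the play before phase }j)\le T^{-3}.\tag{2}$$

**Lemma B.1.** *Under $\pi$, an arm stays with probability one at every information set at which it is the champion.*

*Proof.* By staying to the end of the current triple and then leaving, it gains at least $\frac12$, whatever the others do. In phase $J+1$, one further round gains at least $\frac12$. Leaving now gains $0$. □

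**Lemma B.2.** *Suppose that phase $j$ is accurate and $P_j\neq\emptyset$. Then:*

*(a) every arm with the highest mean in $P_j$ belongs to $S_{j+1}$;*

*(b) every arm of $S_{j+1}$ has mean at least $\max_{k\in P_j}\mu_k-4w_j$;*

*(c) for each $k\in P_j$, the champion of phase $j+1$ has mean at least $\mu_k-4w_{j,k}$.*

*Proof.* Let $\theta=\hat\mu_{j,b}-w_{j,b}$. Accuracy gives $\mu_k-2w_{j,k}\le\theta\le\mu_b$ for all $k\in P_j$. The upper bound on $\theta$ proves (a). Every $i\in S_{j+1}$ has $\mu_i\ge\theta-2w_{j,i}$, which proves (b).

If the champion is retained, the same inequality proves (c), because the champion has the smallest width. Otherwise the new champion is $b$, and $\mu_b\ge\theta$ proves (c). □

In equilibrium play, $P_j$ contains the champion by Lemma B.1. Define the loss from departures in phase $j$ by

$$D_j=\max_{k\in S_j}\mu_k-\max_{k\in P_j}\mu_k .$$

Put $u_1=1$ and $u_j=\min\{1,4w_{j-1}\}$ for $j\ge2$. Note that $H_j$ determines $u_j$.

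On $G$, Lemma B.2 shows that the highest mean in $S_j$ is $\max_k\mu_k-\sum_{i<j}D_i$, and that every arm of $S_j$ is within $u_j$ of it. In particular, $D_j\le u_j$ on $G$. The algorithm never idles in equilibrium, so

$$R_T\le1+\sum_{j=1}^{J+1}\ell_j\,\mathbb Eu_j+T\sum_{j=1}^J\mathbb E[D_j\mathbf 1_G].\tag{3}$$

### B.2. The Deviation of a Departing Arm

Fix an arm $k$, a phase $j\le J$ and $\Delta\in(0,1]$. Let $Z$ be an event of positive probability that is determined by the observations of $k$ before phase $j$, and on which $k$ is a candidate in phase $j$. In terms of the equilibrium play, define

$$B=\{k\notin P_j\},\qquad Y=\max_{i\in P_j\setminus\{k\}}\mu_i,\qquad E=\{\mu_k>Y+\Delta\}.$$

Consider the following deviation, and use primes for the resulting play. Arm $k$ follows $\pi$ unless $Z$ holds and $\pi$ tells it to leave during phase $j$. In that case it stays through round $\tau$, and afterwards for as long as it is the champion. Here $\tau=e_i$ for the first $i\in\{j,\dots,J\}$ such that

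$$128L^2\min\{2k,s'_i\}<2^i\Delta^2,\tag{4}$$

and $\tau=T$ if there is no such $i$. The arm can check (4) from the announcements.

**Lemma B.3.** *We have*

$$\mathbb E\big[\mathbf 1_{B\cap E\cap G'_j}(T-\tau)\mid Z\big]\le6c_k\,\mathbb E[\mathbf 1_B\,\tau\mid Z].$$

*Proof.* The two plays coincide outside $Z\cap B$. On $Z\cap B$ they coincide until $k$ would have left. From then on, its equilibrium payoff is $0$, while staying through round $\tau$ costs at most $c_k\tau$.

During phase $j$, every other candidate has the same observations in both plays and so makes the same decisions. The champion stays in both plays by Lemma B.1. Hence $P'_j=P_j\cup\{k\}$ on $Z\cap B$.

Suppose that $E\cap G'_j$ also holds and that $\tau=e_i<T$. All other arms of $P'_j$ are more than $\Delta$ below $k$, and the active set only shrinks. By Lemma B.2(a), arm $k$ remains active for as long as it stays. Condition (4) gives $4w'_{i,k}<\Delta$, so by Lemma B.2(c) the champion of phase $i+1$ must be $k$. It is never replaced afterwards, again by part (a).

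A champion earns on average at least $\frac23-\frac12=\frac16$ per round over each phase. So on $Z\cap B$, the deviation gains at least

$$-c_k\tau+\tfrac16(T-\tau)\mathbf 1_{E\cap G'_j}.$$

The expected gain is nonpositive because $\pi$ is a Nash equilibrium. □

### B.3. Proof of Theorem 4.1

We may assume $K\le T$, since otherwise $\sqrt{\Gamma T}\ge T$. Fix $j\le J$ and $\Delta\in(0,1]$, and put $t_k=3072\,kL^2/\Delta^2$. We claim that

$$\Pr(\{D_j>\Delta\}\cap G)\le\frac{v^2}{\Delta^2}+T^{-2},\qquad v^2=\frac{12\cdot3072\,L^2\,\Gamma}{T}.\tag{5}$$

If $t_K>T/2$, the right-hand side exceeds $1$. So assume $t_K\le T/2$.

For each $k$, let $Z_k$ be the event that $k$ is a candidate in phase $j$, and define $B_k$ and $E_k$ as in Section B.2. If $D_j>\Delta$, then $Z_k\cap B_k\cap E_k$ holds for some $k$. We bound its probability for each $k$ with $\Pr(Z_k)>0$.

*Case 1: $2^j\ge512kL^2/\Delta^2$.* Then $j\ge2$, and $4w_{j-1,k}\le\Delta$ on $Z_k$. On $Z_k\cap G$, Lemma B.2(c) shows that the champion of phase $j$ has mean at least $\mu_k-\Delta$. So $E_k$ does not occur.

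*Case 2: $2^j<512kL^2/\Delta^2$.* Let $i$ be the least integer with $2^i\ge512kL^2/\Delta^2$. Then $i>j$ and $e_i<t_k\le T/2$, so $i\le J$. Condition (4) holds at $i$, so $\tau\le t_k$. Lemma B.3 and (2) give

$$\Pr(Z_k\cap B_k\cap E_k)\le\frac{12c_kt_k}T+T^{-3}.$$

Summing over $k$ proves (5).

Since $\int_0^\infty\min\{1,v^2/\Delta^2\}\,d\Delta=2v$, we get $\mathbb E[D_j\mathbf 1_G]\le2v+T^{-2}$. Also, $s_j\le K$ gives $\sum_j\ell_ju_j=O(L\sqrt{KT})$. Substituting into (3) and using $J=O(L)$ yields $R_T=O(L^2\sqrt{\Gamma T})$. □

### B.4. The Number of Arms That Stay

From now on the environment is $\eta$-informed, so $\omega_1,\dots,\omega_K$ are independent.

Let $H$ be a possible value of $H_j$, and let $C(H)$ be its set of candidates. A champion is replaced only when it ceases to be active. Therefore every $k\in C(H)$ has been present, and a candidate, in all earlier phases.

For $k\in C(H)$, run the strategy of $k$ in isolation against the announcements in $H$ and the timetables they prescribe. Let $A_k$ be the event that $k$ stays through phase $j-1$ in this run, and that its test averages agree with $H$. This event depends only on $\omega_k$ and the strategy of $k$.

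**Lemma B.4.** *Take any profile with $\Pr(H_j=H)>0$. Given $H_j=H$, the variables $\omega_k$ for $k\in C(H)$ and the block $(\omega_i)_{i\notin C(H)}$ are mutually independent. For $k\in C(H)$, the conditional law of $\omega_k$ is its law given $A_k$.*

*Proof.* Run the arms outside $C(H)$ jointly against the announcements in $H$, treating all arms of $C(H)$ as present. Let $A_0$ be the event that the presence and test averages of these outside arms agree with $H$. It depends only on $(\omega_i)_{i\notin C(H)}$.

Within a phase, a present candidate affects the observations of other arms only by occupying its reserved rounds. Induction on the phases therefore gives

$$\{H_j=H\}=A_0\cap\bigcap_{k\in C(H)}A_k .$$

The lemma follows by conditioning a product measure on this product event. □

**Lemma B.5.** *Suppose that one arm $d$ uses an arbitrary strategy and all other arms follow $\pi$. Put $a=L\sqrt{32hT}$. For every $j\le J$, the resulting play satisfies*

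$$\mathbb E[s_{j+1}\mid H_j,\omega_d]\le\frac{hT}{2^{j-1}},\qquad\mathbb E[w_{j+1}^2\mid H_j,\omega_d]\le\frac{a^2}{4^{j+1}}.$$

*Proof.* Fix a value $H$ of $H_j$ that has positive probability in this play. Each $k\in C(H)\setminus\{d\}$ follows $\pi_k$ and has $\Pr(A_k)>0$. Let $p_k$ be the probability, given $A_k$, that its isolated run also stays through phase $j$. By Lemma B.4,

$$\Pr(k\in P_j\mid H_j=H,\omega_d)=p_k.\tag{6}$$

We next show that the equilibrium beliefs at $H$ assign the same probabilities $p_k$, even if $H$ is off the equilibrium path. Let $\pi^\nu\to\pi$ be the completely mixed profiles that define the beliefs. Each gives $H$ positive probability. Along a subsequence, the law of the game history before phase $j$, given $H$ under $\pi^\nu$, converges to a law $Q$. Extend $Q$ by letting all arms follow $\pi$ from phase $j$ on.

Apply Lemma B.4 to $\pi^\nu$. Given $H$, the mean, signal and past rewards of $k\in C(H)\setminus\{d\}$ have their law given $A_k$, computed with the strategy $\pi^\nu_k$. Because $\Pr(A_k)>0$ under $\pi_k$, this law converges to the corresponding law for $\pi_k$. Hence $Q(k\in P_j)=p_k$.

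At any information set at the start of phase $j$ that has positive $Q$-probability, the arm's belief is the conditional law under $Q$. The arm can leave, so its expected continuation payoff there is nonnegative. Average this inequality under $Q$ and sum over the candidates. They receive at most $T$ pulls in total, and each $k\in P_j$ pays $c_k\ell_j$ in phase $j$. Therefore

$$\ell_j\sum_{k\in C(H)\setminus\{d\}}c_kp_k\le T.\tag{7}$$

Apart from the champion, the arm $d$ and at most $h$ arms with $m_k>h$, every arm of $P_j$ is a candidate with $1\le hc_k$. By (6) and (7),

$$\mathbb E[s_{j+1}\mid H_j=H,\omega_d]\le2+h+\frac{hT}{\ell_j}\le\frac{3hT}{\ell_j}=\frac{hT}{2^{j-1}}.$$

The second claim follows from the definition of $w_{j+1}$. □

### B.5. Proof of Theorem 4.2

Apply Lemma B.5 with $d$ following $\pi$. By Jensen's inequality, $\mathbb Ew_i\le a/2^i$ for $i\ge2$. Together with $u_1,u_2\le1$, this gives

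$$2^j\,\mathbb Eu_j\le8a\qquad(1\le j\le J+1).\tag{8}$$

It remains to bound $D_j$. Fix $j\le J$ and a value $H$ of $H_j$ with positive equilibrium probability. If $C(H)$ is empty, then $D_j=0$, so assume it is nonempty.

**Step 1: Reduction to one type of one arm.** For $i\in C(H)$, let $z_i$ consist of its signal and the rewards it has seen before phase $j$. Call a pair $(i,z)$ *unstable* if $\Pr(z_i=z\mid H)>0$ and

$$\Pr(i\notin P_j\mid H,\ z_i=z)\ge1/T.$$

Among the finitely many unstable pairs, let $(k,z)$ be one with the largest estimate, and call this estimate $x$. Define

$$Y=\max_{i\in P_j\setminus\{k\}}\mu_i,\qquad V=\max\{0,\ x-\eta-Y\}.$$

If no pair is unstable, put $V=0$.

Let $i^*$ be the candidate with the largest realized estimate, with ties broken by index. It is determined by $(z_i)_{i\in C(H)}$. By Lemma B.4, the pairs $(z_i,\mathbf 1\{i\notin P_j\})$ are independent given $H$. So the event $F$ that $i^*$ leaves in phase $j$ although $(i^*,z_{i^*})$ is not unstable has $\Pr(F\mid H)\le1/T$.

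Outside $F$ there are two cases. Recall that the champion stays.

- If $i^*$ stays, every candidate has mean at most $\mu_{i^*}+2\eta$, so $D_j\le2\eta$.
- If $i^*$ leaves, its pair is unstable. Every candidate then has mean at most $x+\eta$, so $D_j\le\max\{0,x+\eta-Y\}\le2\eta+V$.

Since also $D_j\le u_j$ on $G$, we obtain

$$\mathbb E[D_j\mathbf 1_G\mid H]\le\frac1T+2\eta+\int_0^{u_j}\Pr(V>\Delta\mid H)\,d\Delta.\tag{9}$$

If no pair is unstable, the integral vanishes and (11) below is immediate. We assume from now on that $(k,z)$ exists.

**Step 2: The expected wait.** Fix $\Delta\in(0,1]$, and consider the deviation of Section B.2 with $Z=\{H_j=H,\ z_k=z\}$. If (4) fails at $i$, then $4w'_i\ge\Delta$. Using $T<e_{J+1}$, we get

$$\tau\le e_{j+1}+\sum_{i=j+1}^J\ell_{i+1}\mathbf 1\{4w'_i\ge\Delta\}.$$

The event $Z\cap B$ is determined by $H_j$ and $\omega_k$, and $H'_j=H_j$. For $i\ge j+1$, Lemma B.5 with $d=k$ therefore gives $\mathbb E[(w'_i)^2\mid Z\cap B]\le a^2/4^i$. Put $\rho=4a/\Delta$. By Markov's inequality,

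$$\mathbb E[\tau\mid Z\cap B]\le6\cdot2^j+3\sum_{i\ge1}2^i\min\Big\{1,\frac{\rho^2}{4^i}\Big\}\le6\cdot2^j+\frac{48a}\Delta.\tag{10}$$

In the last step, the terms of the sum with $2^i\le\rho$ total at most $2\rho$, and so do the remaining terms.

**Step 3: The probability of a large loss.** Lemma B.3, inequality (2) and $c_k\le\frac12$ give

$$T\Pr(B\cap E\mid Z)\le4\,\mathbb E[\mathbf 1_B\,\tau\mid Z]+T^{-2}.$$

Divide by $\Pr(B\mid Z)\ge1/T$ and use (10) to obtain

$$T\Pr(E\mid Z\cap B)\le24\cdot2^j+\frac{192a}\Delta+\frac1T .$$

On $Z$ we have $\mu_k\ge x-\eta$, so $V>\Delta$ implies $E$.

Given $H$, the variable $Y$ depends only on $(\omega_i)_{i\neq k}$. Indeed, the champion always stays, and each other candidate $i$ decides according to $H$ and $\omega_i$ alone. By Lemma B.4, $V$ is therefore independent of $Z\cap B$ given $H$. Thus

$$\Pr(V>\Delta\mid H)=\Pr(V>\Delta\mid Z\cap B)\le\Pr(E\mid Z\cap B).$$

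**Step 4: Summation.** In (9), bound the integrand by $1$ for $\Delta\le1/T$, and by Step 3 for larger $\Delta$. This gives

$$T\,\mathbb E[D_j\mathbf 1_G\mid H]\le3+2\eta T+24\cdot2^ju_j+192aL.\tag{11}$$

Average over $H$, apply (8), and substitute into (3):

$$R_T\le1+12a(J+1)+J\,(3+2\eta T+192a+192aL).$$

Since $J=O(L)$ and $a=L\sqrt{32hT}$, the right-hand side is $O(L^3\sqrt{hT}+L\eta T)$. □

## C. Discussion on the Assumptions

The upper bounds use the assumptions at specific points, and each point leaves a question open.

1. **Independence** enters through Lemma B.4. If the arms know their own means but those means are correlated, we prove only the bound of Theorem 4.1.
2. **Limited observation** enters through Lemmas B.3 and B.4. We make no claim for arms that see each other's departures as they happen.
3. **Sequential equilibrium** enters through Lemmas B.1 and B.5. It excludes empty threats, such as a crowd of arms promising to stay at a loss to punish a rival. We do not prove the upper bounds for all Nash equilibria.

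The exact powers of $\ln T$ in Corollary 4.3 also remain open.
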